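# A short proof for the inverse k-centrum problem on trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inverse ordered median problem, edge lengths are changed within given bounds and at minimum $\ell_1$-cost so that a prescribed vertex becomes an optimal location. Gassner proved that the unit-weight $k$-centrum case on a tree with $n$ vertices can be solved in $\mathcal O(n^3k^2)$ time. We give a short, self-contained proof that uses one continuity argument and one recursion. The running time drops to $\mathcal O(n^2k^2)$ if the edges at the prescribed vertex cannot be shortened to length zero. Gassner's two NP-hardness results are obtained from the ordinary Partition Problem on one common tree.

**Keywords:** Inverse optimization, location on trees, ordered median, $k$-centrum, dynamic programming

## 1 Introduction

A location problem asks for the best site for a facility in a network. Its inverse prescribes the site and asks for the cheapest change of the network that makes this site optimal. We consider the ordered median objective of Nickel and Puerto [8], which includes the median, the center and the $k$-centrum.

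Kalcsics et al. [4] studied convex ordered medians on trees and provided the local optimality criterion. Gassner [3] investigated the inverse problem with variable edge lengths. She proved that it is NP-hard on trees, both for unit weights and for the weighted $k$-centrum, and solved the unit-weight $k$-centrum case in $\mathcal O(n^3k^2)$ time. For $k=1$, Alizadeh and Burkard [1] obtained $\mathcal O(n\log n)$ time when all lengths stay positive, and they also treated vanishing edges. Other work concerns the Chebyshev norm and the Hamming distance [6], variable vertex weights [5] and relaxed modification bounds [7]. We know of no other proof of Gassner's theorem for general $k$.

The problem is defined as follows. Let $T=(V,E)$ be a tree with $n$ vertices, weights $w_v\ge0$ and lengths $\ell_e\ge 0$, and let $0\le\lambda_1\le\dots\le\lambda_n$. A bijection $\varphi:V\to\{1,\dots,n\}$ is a *feasible permutation* at a point $p$ of $T$ if it ranks the vertices by nondecreasing weighted distance $w_vd(v,p)$. An *ordered median* is a point that minimizes
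$$f(p)=\sum_{v\in V}\lambda_{\varphi(v)}w_v\,d(v,p),\qquad \varphi\text{ feasible at }p.$$
If $\lambda=(0,\dots,0,1,\dots,1)$ with $k\ge 1$ ones, it is called a *$k$-centrum*. We are also given a vertex $x$ and bounds $u^+\ge0$ and $0\le u^-\le\ell$. The inverse problem is to find a vector $\tilde\ell$ in
$$Q=\{\tilde\ell\mid \ell-u^-\le\tilde\ell\le\ell+u^+\}$$
for which $x$ is an ordered median and the *cost* $\|\tilde\ell-\ell\|_1$ is minimal, or to report that there is none.

Several ideas are taken from [3]: relaxing the problem to one branch, separating distances by a threshold, moving modifications towards $x$, and running a dynamic program for finitely many thresholds. The simplifications are the following.

- Exactness of the relaxation [3, Theorem 4.1] is proved there in three parts, by tracking the $k$-th largest distance through case distinctions and perturbations. Here it follows because the violations at different branches form disjoint open sets.
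- One recursion handles both shortening and lengthening.
- The structural lemma on optimal solutions [3, Lemma 4.2] is not needed. The thresholds are read off from the recursion, and there are $\mathcal O(nk)$ of them instead of $\mathcal O(n^2)$.
- The hardness proofs need neither distinct integers nor a cardinality constraint.

**Organization of this paper.** Section 2 proves the optimality criterion, Section 3 the hardness results and Section 4 the main result, Theorem 4.3. Section 4 does not depend on Section 3.

**Notation.** A *branch* at $x$ is the vertex set of a component of $T-x$. When $T$ is rooted at $x$, we write $\Gamma(v)$ for the set of children of $v$ and $T_v$ for the subtree rooted at $v$. Distances are measured from $x$ unless stated otherwise. A minimum over the empty set is $\infty$. Running times count arithmetic operations and comparisons.

## 2 Convex ordered median problems on trees

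For $S\subseteq V$ and a permutation $\varphi$ put
$$\sigma(S,\varphi)=\sum_{v\notin S}\lambda_{\varphi(v)}w_v-\sum_{v\in S}\lambda_{\varphi(v)}w_v .$$
Call $S$ *heavy* if $\sigma(S,\varphi)<0$ for every $\varphi$ that is feasible at $x$. Call $x$ *balanced* if no branch at $x$ is heavy. For disjoint sets $S$ and $S'$ we have
$$\sigma(S,\varphi)+\sigma(S',\varphi)=2\sum_{v\notin S\cup S'}\lambda_{\varphi(v)}w_v\ge0. \tag{1}$$
Hence *two disjoint sets are never both heavy*.

**Lemma 2.1** (Optimality criterion, cf. [4])**.** *A balanced vertex is an ordered median. Conversely, if $x$ is an ordered median, then any heavy branch is joined to $x$ by an edge of length zero.*

*Proof.* Let $p$ be a point in the direction of the branch $B$, at distance $t$ from $x$. Then $d(v,p)=d(v,x)+t$ for $v\notin B$. For $v\in B$ we have $d(v,p)\ge d(v,x)-t$, with equality if $p$ lies on the edge from $x$ to $B$. Since $\lambda$ is nondecreasing, the rearrangement inequality gives, for every $\varphi$ feasible at $x$,
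$$f(p)\ \ge\ \sum_{v\in V}\lambda_{\varphi(v)}w_vd(v,p)\ \ge\ f(x)+t\,\sigma(B,\varphi).$$
This proves the first claim.

Now let $B$ be heavy and let the edge from $x$ to $B$ have positive length. Take $p$ on this edge, with $t>0$ so small that all strict inequalities between weighted distances to $x$ persist at $p$. A permutation $\varphi$ that is feasible at $p$ is then feasible at $x$. For this $\varphi$ both inequalities above are equalities, so $f(p)<f(x)$. $\square$

Strict inequalities also persist under small changes of the lengths, so such changes create no new feasible permutation at $x$. Hence *the length vectors in $Q$ for which a given set is heavy form an open subset of $Q$*.

**Lemma 2.2** (cf. [3, Theorem 2.4])**.** *In the unit-weight $k$-centrum problem, a branch $B$ is not heavy if and only if there is a real number $L$ such that*
$$|\{v\in B\mid d(v,x)>L\}|\le\lfloor k/2\rfloor\quad\text{and}\quad|\{v\notin B\mid d(v,x)\ge L\}|\ge\lceil k/2\rceil. \tag{2}$$

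*Proof.* By definition, $B$ is not heavy exactly if some set $K$ of $k$ farthest vertices satisfies $|K\cap B|\le\lfloor k/2\rfloor$. Given such a $K$, the smallest distance $L$ in $K$ satisfies (2).

Given (2), list the vertices by nonincreasing distance, with those outside $B$ first in case of ties. The $(\lfloor k/2\rfloor+1)$-th vertex of $B$, if it exists, has distance at most $L$. So it comes after $\lceil k/2\rceil$ vertices outside $B$ and is not among the first $k$. $\square$

## 3 NP-hardness results

Both results are due to Gassner [3], and we use the tree from her first reduction. The NP-hard Partition Problem [2] asks, for positive integers $a_1,\dots,a_m$ with sum $2A$, whether some index set $X$ has $a(X):=\sum_{i\in X}a_i=A$. After doubling we may assume $a_i\ge2$, so that $A\ge m$. Put $M=2A+1$.

Join $x$ to $y,x_1,\dots,x_m$ and join $y$ to $y_1,\dots,y_m$. The edge $(x,y)$ has length 1. The only permitted changes are to shorten each edge $(y,y_i)$ by some $q_i\in[0,a_i]$. Let $X=\{i\mid q_i=a_i\}$ and $B=\{y,y_1,\dots,y_m\}$. In both cases we choose the remaining data so that all lengths stay positive and

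- **(a)** some feasible $\varphi$ has $\sigma(B,\varphi)<0$;
- **(b)** $B$ is not heavy if and only if $a(X)\ge A$.

By (a) and (1), no branch $\{x_i\}$ is heavy. By (b) and Lemma 2.1, $x$ is then an ordered median exactly if $a(X)\ge A$. The cost is at least $a(X)$, with equality if $q_i=0$ for all $i\notin X$. Thus a solution of cost at most $A$ exists if and only if the Partition instance is solvable.

### 3.1 The special case of unit weights

**Theorem 3.1.** *The inverse convex ordered median problem on trees with unit weights is NP-hard.*

*Proof.* Choose the lengths so that $x_i$ has distance $iM$ and $y_i$ has modified distance $iM+a_i-q_i$. With $A_i=a_1+\dots+a_i$ and $A_0=0$, let
$$\lambda=(0,0,A_0,A_1,A_1,A_2,\dots,A_{m-1},A_m).$$
A feasible permutation gives multiplier $0$ to $x$ and $y$, and multipliers $A_{i-1},A_i$ to the pair $x_i,y_i$. This pair contributes $-a_i$ to $\sigma(B,\varphi)$ if $y_i$ gets $A_i$, which is always allowed. Otherwise it contributes $a_i$, which is allowed exactly if $i\in X$. So the least value of $\sigma(B,\varphi)$ is $-2A$ and the greatest is $2a(X)-2A$. This gives (a) and (b). $\square$

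### 3.2 The special case of the k-centrum problem

**Theorem 3.2.** *The inverse $k$-centrum problem on vertex-weighted trees, with $k$ part of the input, is NP-hard.*

*Proof.* Let $k=m$, $w_{x_1}=A-m+1$ and $w_{y_i}=a_i-1$, and give all other vertices weight 1. Choose the lengths so that $x_i$ has distance $M/w_{x_i}$ and $y_i$ has modified distance $M/w_{y_i}+a_i-q_i$. The vertices with multiplier 1 are then all $y_i$ with $i\notin X$, together with any $|X|$ of the vertices at weighted distance exactly $M$. The latter are $x_1,\dots,x_m$ and the $y_i$ with $i\in X$.

Selecting $y_1,\dots,y_m$ gives (a). If $X=\emptyset$, this is the only choice and $B$ is heavy. Otherwise $\sigma(B,\varphi)$ is greatest when $x_1,\dots,x_{|X|}$ are selected, and then it equals
$$(A-m+|X|)-\sum_{i\notin X}(a_i-1)=a(X)-A.$$
This gives (b). $\square$

## 4 Inverse unit-weight k-centrum problem on trees

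Let $\mathrm{Bal}(x)$ be the problem of finding a cheapest $\tilde\ell\in Q$ for which $x$ is balanced. By Lemma 2.1, this is the inverse problem whenever the edges at $x$ cannot vanish. Vanishing edges are treated at the end of the section.

If $x$ is balanced for $\ell$, nothing has to be changed. Otherwise let $B$ be the heavy branch, and let $\mathrm{Relax}(B)$ be the problem of finding a cheapest $\tilde\ell\in Q$ for which $B$ is not heavy. This is a relaxation of $\mathrm{Bal}(x)$, and its feasible set is compact.

**Lemma 4.1.** *Every optimal solution $\ell^*$ of $\mathrm{Relax}(B)$ is optimal for $\mathrm{Bal}(x)$.*

*Proof.* The points of the segment from $\ell$ to $\ell^*$, other than $\ell^*$, are cheaper than $\ell^*$. So $B$ is heavy at all of them. If another branch were heavy at $\ell^*$, then by openness it would be heavy at some of these points too. But disjoint sets are never both heavy. Hence $x$ is balanced for $\ell^*$. $\square$

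By Lemma 2.2, it remains to minimize $\Phi(L)$ over $L\in\mathbb R$, where $\Phi(L)$ is the least cost of achieving (2).

Root the tree at $x$, and let $b$ be the child of $x$ in $B$. Attach to every vertex, including $x$, a new leaf by an edge of fixed length zero. The $n$ new leaves are called *clients* and are counted in (2) in place of the old vertices. From now on $B$ includes its clients.

For $v\ne x$ let $e_v$ be the edge from $v$ to its parent. To achieve (2), it suffices to shorten $e_v$ when $v\in B$ and to lengthen it when $v\notin B$. Let $z_v\in[0,u_v]$ be the amount of this change, where $u_v$ is the relevant bound. The edge is *saturated* if $z_v=u_v$. Let $U_v$ be the sum of these bounds over the edges above $e_v$, that is, on the path from $x$ to the parent of $v$.

Let $n_v$ be the number of clients in $T_v$. For $0\le j\le n_v$, we say that $v$ *meets quota $j$* if

- $v\in B$ and at most $j$ clients in $T_v$ have modified distance greater than $L$, or
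- $v\notin B$ and at least $j$ clients in $T_v$ have modified distance at least $L$.

In both cases, a non-leaf meets quota $j$ exactly if its children meet quotas that sum to $j$.

Let $F_v(j)$ be the least value of $\sum_{s\in T_v}z_s$ with which $v$ meets quota $j$, *given that all edges above $e_v$ are saturated*. Let $c_v(j)$ be the same minimum when only $z_v$ may be nonzero in this sum.

The value $c_v(j)$ is explicit. Let $D_v(1)\ge\dots\ge D_v(n_v)$ be the original distances of the clients in $T_v$, and put $D_v(0)=\infty$ and $D_v(n_v+1)=-\infty$. Changing $e_v$ and the edges above it shifts all these distances by $U_v+z_v$. Therefore
$$c_v(j)=\begin{cases}\max\{0,r_v(j)\}&\text{if } r_v(j)\le u_v,\\ \infty&\text{otherwise,}\end{cases}
\qquad
r_v(j)=\begin{cases}D_v(j+1)-U_v-L&\text{if }v\in B,\\ L-D_v(j)-U_v&\text{if }v\notin B.\end{cases} \tag{3}$$

**Lemma 4.2.** *For a leaf $v$ we have $F_v(j)=c_v(j)$. For every other $v\neq x$,*
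$$F_v(j)=\min\Big\{c_v(j),\ \ u_v+\min_{\sum j_s=j}\ \sum_{s\in\Gamma(v)}F_s(j_s)\Big\}, \tag{4}$$
*where $0\le j_s\le n_s$. Moreover,*
$$\Phi(L)=F_b(\lfloor k/2\rfloor)+\min_{\sum j_s=\lceil k/2\rceil}\ \sum_{s\in\Gamma(x)\setminus\{b\}}F_s(j_s). \tag{5}$$

*Proof.* The claim for leaves holds by definition. For (4), take any solution and transfer modification from the edges below $e_v$ to $e_v$, until nothing is left below or $e_v$ is saturated. The cost is unchanged. The total modification on the path to a client of $T_v$ does not decrease, so the quota is still met.

Solutions with nothing below $e_v$ have least cost $c_v(j)$. In solutions with $e_v$ saturated, the subtrees of the children are independent and all edges above them are saturated, which gives the second term.

Equation (5) expresses (2) by quotas for the children of $x$. Here $n_b>k/2$, because $B$ is heavy for $\ell$. $\square$

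**Theorem 4.3.** *The inverse unit-weight $k$-centrum problem on a tree can be solved in $\mathcal O(n^3k^2)$ time. If $u_e^-<\ell_e$ for all edges $e$ incident to $x$, it can be solved in $\mathcal O(n^2k^2)$ time.*

*Proof.* We first solve $\mathrm{Bal}(x)$ in $\mathcal O(n^2k^2)$ time, which proves the second statement.

**Choosing the threshold.** Only quotas $j\le k$ occur. Let $\mathcal L$ be the set of all $L$ for which $r_v(j)\in\{0,u_v\}$ for some $v\ne x$ and $0\le j\le\min\{k,n_v\}$. This set is nonempty and has $\mathcal O(nk)$ elements. We claim that $\Phi$ attains its minimum on $\mathcal L$.

Expanding (4) and (5) writes $\Phi$ as the minimum of finitely many functions of $L$. Each is a nonnegative constant plus a sum of terms $c_v(j)$. Let $L\notin\mathcal L$ with $\Phi(L)<\infty$, and let $g$ be one of these functions with $g(L)=\Phi(L)$. Let $I$ be the closure of the component of $\mathbb R\setminus\mathcal L$ that contains $L$.

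By (3), $g$ is finite, affine and nonnegative on $I$. As $I$ is a bounded interval or a half-line, it has an endpoint $L'\in\mathcal L$ with $g(L')\le g(L)$. Thus $\Phi(L')\le\Phi(L)$, and the claim follows.

The algorithm evaluates (4) and (5) bottom-up for every $L\in\mathcal L$ and recovers a best modification by backtracking. If all values are infinite, the problem is infeasible.

**Running time.** Sort the clients by distance once. Then $B$ (by Lemma 2.2) and all numbers $D_v(j)$ and $U_v$ are found in $\mathcal O(n^2)$ time. For fixed $L$, the minima over $(j_s)$ are computed by merging the tables of the children one at a time, keeping only quotas up to $k$. There are fewer than $n$ merges, each taking $\mathcal O(k^2)$ time. This already gives $\mathcal O(n^2k^3)\subseteq\mathcal O(n^3k^2)$ in total.

A standard sharper count (cf. Tamir [9]) saves a factor $k$. Number the clients in depth-first order, visiting $b$ last among the children of $x$. Each merge joins two adjacent intervals of, say, $n'$ and $n''$ clients and takes $\mathcal O(\min\{n',k\}\min\{n'',k\})$ time. Charge it to the pairs formed by one of the last $\min\{n',k\}$ clients of the first interval and one of the first $\min\{n'',k\}$ clients of the second. No pair is charged twice, and the numbers in a pair differ by less than $2k$. So each $L$ takes $\mathcal O(nk)$ time, and the total is $\mathcal O(n^2k^2)$.

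**Vanishing edges.** Return to the original tree. For any nonnegative lengths, $x$ is a $k$-centrum if and only if some balanced vertex $y$ has $d(x,y)=0$. Sufficiency follows from Lemma 2.1 and $f(x)=f(y)$.

For necessity, start at $x$ and step into a heavy branch as long as the current vertex has one. By Lemma 2.1 each step has length zero, so it preserves optimality and the family of heavy sets. The branch leading back is the complement of a heavy set and is therefore not heavy. Hence the walk never turns back, and it ends at a balanced vertex.

Now consider each vertex $y$ such that $u_e^-=\ell_e$ on the whole path from $x$ to $y$, including $y=x$. Fix the edges of this path at length zero, at cost $d(x,y)$, and solve $\mathrm{Bal}(y)$ for the resulting instance. The cheapest of these at most $n$ solutions is optimal, and they are found in $\mathcal O(n^3k^2)$ time. $\square$

## Conclusion

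Gassner's polynomial bound follows from the fact that two branches are never heavy together and from the recursion (4), which also supplies its own thresholds. Lemma 4.1 holds with the same proof for all weights, all nondecreasing multipliers and any norm as cost. By Section 3, the relaxation to one branch is therefore NP-hard in general. It would be interesting to know for which other multipliers it remains tractable with unit weights.

## References

[1] B. Alizadeh and R. E. Burkard. Uniform-cost inverse absolute and vertex center location problems with edge length variations on trees. *Discrete Appl. Math.*, 159:706–716, 2011.

[2] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, San Francisco, 1979.

[3] E. Gassner. An inverse approach to convex ordered median problems in trees. *J. Comb. Optim.*, 23:261–273, 2012. Statement numbers refer to the report version, Graz University of Technology.

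[4] J. Kalcsics, S. Nickel, J. Puerto, and A. Tamir. Algorithmic results for ordered median problems. *Oper. Res. Lett.*, 30(3):149–158, 2002.

[5] K. T. Nguyen and L. Q. Anh. Inverse $k$-centrum problem on trees with variable vertex weights. *Math. Methods Oper. Res.*, 2015. doi:10.1007/s00186-015-0502-4.

[6] K. T. Nguyen and A. Chassein. The inverse convex ordered 1-median problem on trees under Chebyshev norm and Hamming distance. *European J. Oper. Res.*, 247(3):774–781, 2015.

[7] K. T. Nguyen, H. Nguyen-Thu, and N. T. Hung. On the complexity of inverse convex ordered 1-median problem on the plane and on tree networks. *Math. Methods Oper. Res.*, 2018. doi:10.1007/s00186-018-0632-6.

[8] S. Nickel and J. Puerto. A unified approach to network location problems. *Networks*, 34(4):283–290, 1999.

[9] A. Tamir. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. *Oper. Res. Lett.*, 19(2):59–64, 1996.
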